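# Annealing an imperfect diffusion model: the optimal error of black-box inference-time control

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained diffusion model is not the exact time-reversal of its noising process. Reward-tilting of its output density $p$ can still be corrected exactly, but the known correctors for annealing, guidance and products are biased. We determine how much of this bias any algorithm can remove.

We consider black-box networks, with no smoothness assumed, for uniform data on a torus of any dimension, with $1/4\le p\le2$. Let $\varepsilon_{\rm d}\le1$ bound the $L^2$ score error under the data, and let $\varepsilon_{\rm m}$ bound it along the model's own trajectories. For fixed $\beta\notin\{0,1\}$ and $n\ge\max\{2,1/\varepsilon_{\rm d},1/\varepsilon_{\rm m}\}$ passes through the model, the minimax total variation error for sampling $q\propto p^\beta$ is

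$$\Theta_\beta\big(\min\{\varepsilon_{\rm d}^2,\ \varepsilon_{\rm m}^2/\log n\}\big).$$

A clipped Radon–Nikodym corrector attains this rate. The lower bound covers all adaptive algorithms, and it transfers to Gaussian data in $\mathbb R^d$. It implies that exact non-negative annealing weights have, in the worst case, cost or variance exponential in the dimension.

## 1 Introduction and Background

Inference-time control turns a pretrained diffusion model with output density $p$ into a sampler for a different target. The standard targets are

- **reward-tilting:** $q\propto p\,e^{r}$;
- **annealing:** $q\propto p^\beta$;
- **classifier-free guidance (CFG) and products:** $q\propto p_1^{\beta_1}p_2^{\beta_2}$.

Sequential Monte Carlo (SMC) weights are available for all three (Wu et al., 2023; Skreta et al., 2025). The Radon–Nikodym Estimator (RNE) of He et al. (2025) derives them from one identity, which expresses a ratio of marginals through denoising and noising kernels.

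That identity needs the two kernels to be time-reversals of each other. He et al. bound the resulting error in the log-weights linearly in the score error (their Proposition 3.2). They also pose a sharper problem: define the target through the law $p$ that the *imperfect, discretised* model actually outputs, and sample that target exactly (their Appendix C.5). For reward-tilting the unknown reversal cancels and the weights are exact. For annealing and products their cancellation fails, and they list the remaining bias as a limitation.

This leaves open whether a different scheme could succeed. One could average many noising paths, couple replicas, or probe the network adaptively. *How small can the bias be made?*

**Our contributions.** We answer this question in a setting where the data, the model and the target all have densities within constant factors of each other. Poor overlap is therefore ruled out as a source of difficulty.

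- **An upper bound.** Given a proposal that dominates the target, a clipped corrector has error linear in the path Kullback–Leibler (KL) gaps, hence quadratic in the score error (Proposition 2.2).
- **A matching lower bound.** For black-box models of uniform data on a torus, no algorithm beats $\min\{\varepsilon_{\rm d}^2,\varepsilon_{\rm m}^2/\log n\}$ uniformly in the dimension (Theorem 2.3). If only the usual training error $\varepsilon_{\rm d}$ is controlled, more computation gains at most a constant factor in this worst case.
- **A separation from reward-tilting.** On our hard models, exact weights for annealing, CFG and products need exponential cost or variance (Corollary 3.2). The sampling lower bound also holds for Gaussian data (Proposition 3.3).

## 2 Methods

### 2.1 Imperfect models and their two gaps

We index time in the order of generation. A model is a Markov chain $X_0,\dots,X_N$ with a known prior and Gaussian kernels of known covariance. The mean of step $j$ is determined by one network evaluation $s_j(X_j)$. Write $P$ for the path law and $p$ for the density of $X_N$. Write $F(\cdot\mid x)$ for the law of the Gaussian noising path $X_{N-1},\dots,X_0$ started at $X_N=x$.

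The RNE value of a noising path is

$$\widehat p(x)=\frac{P(X_0,\dots,X_{N-1},x)}{F(X_0,\dots,X_{N-1}\mid x)}=p(x)\,\frac{\mathrm dP(\cdot\mid x)}{\mathrm dF(\cdot\mid x)}. \tag{1}$$

It has mean $p(x)$ and costs $N$ evaluations, which we call one *pass*. The failure of time-reversal is measured by two gaps,

$$\kappa_F(x)=\mathrm{KL}\big(F(\cdot\mid x)\,\|\,P(\cdot\mid x)\big),\qquad \kappa_P(x)=\mathrm{KL}\big(P(\cdot\mid x)\,\|\,F(\cdot\mid x)\big).$$

The following class isolates the effect of these gaps. On a torus, all densities and integrals refer to the uniform probability measure.

> **Definition 2.1 (Flat models).** The data are uniform on a rectangular torus and the noise is Brownian, so the true score is zero. A flat model starts from uniform $X_0$ and runs
> $$X_{j+1}=X_j+\Delta\,s_j(X_j)+\sqrt\Delta\,\xi_j,\qquad \xi_j\sim\mathcal N(0,I),$$
> with $s_j$ bounded and measurable. Its squared score errors are
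> $$\mathcal E_{\rm data}=\sum_j\Delta\int|s_j|^2,\qquad \mathcal E_{\rm model}=\sum_j\Delta\,\mathbb E|s_j(X_j)|^2 .$$

The first quantity is the excess score-matching loss. The second is the error along the sampler. The chain rule for KL, together with data processing for the wrapped Gaussian steps, gives

$$\int\kappa_F\le\tfrac12\mathcal E_{\rm data},\qquad\int p\,\kappa_P\le\tfrac12\mathcal E_{\rm model}. \tag{2}$$

An *algorithm* knows everything except the network. It may evaluate $s_j(x)$ at any adaptively chosen pairs $(j,x)$. All other computation and randomness are free.

### 2.2 A clipped Radon–Nikodym corrector

This subsection applies to general models. Suppose that $q=\nu\omega/Z$, where $\nu$ is a density we can sample and

$$\omega=\omega_0\prod_i p_i^{\beta_i}\le1$$

for a known positive function $\omega_0$ and finitely many models $p_i$.

> **Clipped corrector.** Draw $x\sim\nu$. For each model, let $\bar p_i$ be the average of $n$ independent copies of (1). Accept $x$ with probability $\frac12\min\{2,\ \omega_0(x)\prod_i\bar p_i^{\beta_i}\}$. Repeat until acceptance.

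Clipping at 2 rather than 1 keeps the acceptance rule smooth near the true weight. The first-order error then averages to zero.

> **Proposition 2.2.** Let $\mathcal K=\sum_i\mathbb E_\nu\min\{\kappa_F^{(i)},\ \kappa_P^{(i)}/\log(1+n)\}$. There is a constant $C$, depending only on the exponents, with the following property. If $C\mathcal K\le Z/2$, the clipped corrector uses at most $4/Z$ trials on average and has total variation error at most $C\mathcal K/Z$.

### 2.3 The optimal rate

Let $\mathcal M(\varepsilon_{\rm d},\varepsilon_{\rm m})$ consist of all flat models, with any dimension, torus, $\Delta$ and $N$, that satisfy

$$\tfrac14\le p\le2,\qquad\mathcal E_{\rm data}\le\varepsilon_{\rm d}^2,\qquad\mathcal E_{\rm model}\le\varepsilon_{\rm m}^2 .$$

Consider algorithms that use at most $nN$ evaluations in expectation on each such model. Let $\mathcal R_\beta(n)$ be the infimum of their worst-case total variation errors for $q\propto p^\beta$.

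> **Theorem 2.3.** Fix $\beta\in\mathbb R\setminus\{0,1\}$. There are $c_\beta,C_\beta>0$ such that, for all $\varepsilon_{\rm d}\in(0,1]$, $\varepsilon_{\rm m}\in(0,\infty]$ and $n\ge\max\{2,1/\varepsilon_{\rm d},1/\varepsilon_{\rm m}\}$,
> $$c_\beta\min\Big\{\varepsilon_{\rm d}^2,\frac{\varepsilon_{\rm m}^2}{\log n}\Big\}\ \le\ \mathcal R_\beta(n)\ \le\ C_\beta\min\Big\{\varepsilon_{\rm d}^2,\frac{\varepsilon_{\rm m}^2}{\log n}\Big\}.$$

On the same class, rejection sampling handles a bounded reward exactly in $O(1)$ passes. It would also sample $p^\beta$ exactly from $O_\beta(1)$ evaluations of $p$ itself. The whole difficulty comes from the missing time-reversal.

## 3 Hard Models and Lower Bounds

The lower bound in Theorem 2.3 comes from a single family of models.

> **Theorem 3.1.** There are absolute constants $C,N_0$, and for each $\beta\notin\{0,1\}$ constants $c_\beta>0$ and $k_\beta$, such that the following holds. Let $k\ge k_\beta$ and $L\ge k^2$ be integers, and let $2^{-k/8}\le\eta\le1/32$. There is a finite family of flat models, sharing a torus of dimension $3k+1$, a step size and $N=N_0L$ steps, such that:
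>
> 1. every member has $\frac14\le p\le2$, $\ \mathcal E_{\rm data}\le C\eta$ and $\mathcal E_{\rm model}\le C\eta k$;
> 2. every algorithm using at most $2^{k/8}$ expected evaluations on each member has total variation error at least $c_\beta\eta$ for $q\propto p^\beta$ on some member.

Since $L$ can be arbitrarily large, the bound holds on arbitrarily fine grids.

**How the models work.** On a fraction $\eta$ of its trajectories, the model reads a random seed $z$ from one block of coordinates. It writes a $k$-bit word $f(z)$ into a second block, and then lets the noise erase the seed. The table $f$ is slightly biased, so some words are more likely than others.

One network evaluation reveals at most one table entry. An algorithm can therefore sample words, but it cannot learn how strongly they are biased before it sees a collision. The target $p^\beta$ depends on exactly that information.

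**Why the two errors differ.** Storing $k$ bits against the noise costs order $k$ per affected trajectory, which gives $\mathcal E_{\rm model}\lesssim\eta k$. While the bits are stored, however, these trajectories occupy an exponentially small volume. The data see only the entrance to this region and the exit from it. We arrange for both to cost $O(\eta)$, independently of $k$ and $N$.

> **Corollary 3.2.** Fix $\beta\notin\{0,1\}$.
>
> **(a) Exact weights.** Take the family above with $\eta=1/32$. Suppose a procedure returns $(X,W)$ with $W\ge0$, $0<\mathbb EW<\infty$, and $\mathbb E[W1_A(X)]=q(A)\,\mathbb EW$ for all measurable $A$. If on every member it uses at most $Q$ expected evaluations and has $\mathbb EW^2\le V(\mathbb EW)^2$, then $QV\ge c_\beta2^{k/8}$.
>
> **(b) Error near one.** For every $\vartheta\in(0,1)$ there is $B=B(\beta,\vartheta)$ with the following property. In arbitrarily large dimensions $d$, there is a family of flat models with $\mathcal E_{\rm data}\le B$ and $1/B\le p\le B$ on which worst-case error below $1-\vartheta$ requires $2^{d/B}$ expected evaluations.
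>
> **(c) CFG and products.** The lower bounds of Theorems 2.3 and 3.1 and of (a) and (b) hold for $q\propto p_1^{\beta_1}p_2^{\beta_2}$, unless $(\beta_1,\beta_2)$ is $(0,0)$, $(1,0)$ or $(0,1)$.

Part (a) covers any SMC scheme with exact weights. One takes $W$ to be its normalising-constant estimate and draws $X$ from its final weighted particles (Del Moral, 2004).

To pass to Euclidean space, let the data density be $\mathcal N_S=\mathcal N(0,S^2I)$ and put $\lambda_S=\sqrt{1-\Delta/S^2}$. Extend a flat network periodically and run

$$X_0\sim\mathcal N_S,\qquad X_{j+1}=\lambda_SX_j+\Delta s_j(X_j)+\sqrt\Delta\,\xi_j. \tag{3}$$

For $s=0$ this is the exact reversal of the variance-preserving noising chain, so $s$ is again the score error. Here $\mathcal E_{\rm data}$ is computed under $\mathcal N_S$. Let $p^S$ be the output density.

> **Proposition 3.3 (Gaussian data).** Let $\beta\notin\{0,1\}$, $\beta_0+\beta>0$ and $q^S\propto\mathcal N_S^{\beta_0}(p^S)^\beta$. Fix a family constructed for Theorem 3.1. For all sufficiently large $S$, its lifts (3) satisfy the same score-error bounds and the same lower bound for $q^S$, up to constant factors. Moreover, $\frac14\le p^S/\mathcal N_S\le2$ on a ball carrying all but $2^{-k}$ of each of $\mathcal N_S$, $p^S$ and $q^S$.

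Annealing is the case $\beta_0=0$, and CFG against a perfect model is $\beta_0=1-\beta$. The construction is in Appendix C, and the results above are proved in Appendix D.

## 4 Conclusion

The restriction of exact RNE weights to reward-tilting reflects a limit on every black-box method. For flat models with density bounded above and below, averaging and clipping RNE values gives error of order $\min\{\varepsilon_{\rm d}^2,\varepsilon_{\rm m}^2/\log n\}$, and this is optimal in the worst case. A better guarantee needs further information about the model, such as an evaluable output density or higher moments of its path likelihood ratio.

# Appendix

## A Limitations

1. The lower bounds are worst-case and black-box. The hard networks contain an exponentially large table, oscillate rapidly and are not gradient fields. We prove nothing under a Lipschitz bound or a bound on network size.
2. Hardness for $n$ passes uses dimension of order $\log n$.
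3. The target is defined by the model's output, not by the data.
4. The matching rate is proved for flat models. For Gaussian data we transfer the lower bound only, and we do not quantify $S$. After rescaling to unit variance, the network's errors occur at low noise levels.

## B Connection to Other Approaches

**Control of imperfect models.** Yu et al. (2026) extend exact reward-tilting to replica exchange. Wen et al. (2026) correct annealing when an evaluable energy defines the target. Neither method samples a nonlinear function of the sampler's own output density. Soiffer et al. (2026) study failures of composition when the target lies in low-density regions of the source models. Our flat models have no such regions.

**Query lower bounds.** Xun and Price (2026) and Wang and Zhang (2026) prove polynomial lower bounds for sampling the data from approximate scores. With sample access alone, integer powers of a discrete law are governed by collisions (arXiv:2612.47133). Our algorithms have more access, since they can evaluate every transition density. For a perfect model, this already determines $p(x)$ in one pass through (1). Our construction shows that a small score error is enough to embed a collision problem in this stronger access model.

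**Borrowed tools.** Averaging (1) is the importance-sampling form of RNE (He et al., 2025, Appendix C.2; compare Burda et al., 2016). Truncating weights is classical (Ionides, 2008). Logarithmic rates under a KL constraint appear in Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). The paired perturbation of the table follows Paninski (2008). Lemma C.3 is a soft-covering argument (Cuff, 2016), and (5) is a discrete Markovian projection in the spirit of Gyöngy (1986).

## C Construction of the Hard Models

Let $\tau\in(0,1)$ be a small absolute constant with $1/\tau$ an integer. It is fixed in Lemma C.4. Outside the proof of that lemma, the constants $c,C$ may depend on $\tau$. We assume throughout that $k$ is large. Put

$$\Delta=\tau/L,\qquad\sigma=\sqrt\Delta,\qquad\bar g=1/8,\qquad g_i=\bar g\sqrt{i/L}\quad(0\le i\le L).$$

Then $k\sigma\le\sqrt\tau$. For a decreasing function $\Theta\ge0$, comparison with an integral gives

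$$\sum_{i=1}^L\Delta\,\Theta(g_i)\le\frac{2\tau}{\bar g^2}\int_0^{\bar g}\Theta(g)\,g\,\mathrm dg. \tag{4}$$

Let $G$ denote convolution with $\mathcal N(0,\Delta)$ in every coordinate.

### C.1 One-dimensional moves

On the circle $\mathbb S=\mathbb R/2\mathbb Z$, let $\mathrm{bit}(y)=\lfloor y\rfloor\bmod2$. Let $\|y\|$ be the distance from $y$ to the integers. We protect a bit by opening a gap around the integers.

Fix a smooth odd function $\Gamma$ on $\mathbb R\setminus\{0\}$ with $\Gamma'>0$, such that $\Gamma(t)=1+t^{1/5}$ on $(0,1]$ and $\Gamma(t)=t$ for $t\ge3$. For $0<g\le\bar g$, let $a_g$ be the density of the image of the uniform law under

$$m+t\longmapsto m+g\,\Gamma(t/g),\qquad m\in\mathbb Z,\quad 0<|t|\le\tfrac12 .$$

Set $a_0=1$. For $g>0$, the density $a_g$ is $C^1$, even, 1-periodic and bounded by an absolute constant. It vanishes on $\{\|y\|\le g\}$ and equals 1 on $\{\|y\|\ge3g\}$.

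To write a bit $e$, we use the densities

$$b^e_t=(1-t)^4+\big(1-(1-t)^4\big)\,2a_{\bar g}\,1\{\mathrm{bit}=e\},\qquad0\le t\le1 .$$

A *move* is a pair of densities $(\rho,\rho^+)$ of one of two kinds.

- A *gap move* is $(a_{g_i},a_{g_{i'}})$ with $|i-i'|=1$, or with $i=i'=L$ (a *hold*). Its scale is $\max\{g_i,g_{i'}\}$.
- A *write move* is $(b^e_{i/L},b^e_{(i+1)/L})$. Its scale is $\bar g$.

All these densities are symmetric under $y\mapsto1-y$. Let $T$ be the increasing rearrangement of $G\rho$ onto $\rho^+$ on $[\frac12,\frac32]$, extended by this symmetry. Put $v=(T-\mathrm{id})/\Delta$, so that $|v|\le1/\Delta$.

> **Lemma C.1.** For a move of scale $g$, with $\mu=G\rho$,
> $$\int\mu\,v^2\le C/g,\qquad\int\sqrt\mu\,v^2\le C/g .$$
> For a gap move, $T$ preserves bits and commutes with $y\mapsto y+1$, and $\big(\int\sqrt\mu\big)^{k-1}\le Ce^{-ckg}$.

*Proof.* Let $\ell\in\{2,4\}$, and let $W_\ell$ be the Wasserstein distance on $[\frac12,\frac32]$. The increasing rearrangement is optimal for both values of $\ell$, so

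$$\Delta\|v\|_{L^\ell(\mu)}\le W_\ell(G\rho,\rho)+W_\ell(\rho,\rho^+).$$

We use the following standard fact (Ambrosio et al., 2008, Theorem 8.3.1). If a weakly continuous curve of densities solves $\partial_t\rho_t+\partial_yJ_t=0$ with no boundary flux, its $W_\ell$-speed is at most $(\int|J_t|^\ell\rho_t^{1-\ell})^{1/\ell}$.

*The heat step.* Here $J=-\rho'/2$. The functional $I_\ell(\rho)=\int|\rho'|^\ell\rho^{1-\ell}$ is convex, so it decreases under convolution. Hence $W_\ell(G\rho,\rho)\le\frac\Delta2I_\ell(\rho)^{1/\ell}$. A change of variables gives

$$I_\ell(a_g)=g^{1-\ell}\int_{-3}^3\big|\Gamma''/(\Gamma')^2\big|^\ell\,\mathrm dt\le Cg^{1-\ell},$$

because $|\Gamma''/(\Gamma')^2|=4|t|^{-1/5}$ near zero. The source gap of a gap move is either zero or at least $g/\sqrt2$. Also $I_\ell(b_t^e)\le C$ by convexity. In every case, therefore, $W_\ell(G\rho,\rho)\le C\Delta g^{1/\ell-1}$.

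*The change of density.* The derivative $\partial_g[g\Gamma(t/g)]$ is bounded and vanishes for $|t|\ge3g$. For consecutive gaps $g'<g$ we have $g-g'\le\bar g^2/(Lg)$. Coupling through the same uniform point gives

$$W_\ell(a_g,a_{g'})\le Cg^{1/\ell}(g-g')\le C\Delta g^{1/\ell-1}.$$

The curve $b_t^e$ has flux at most $C(1-t)^3$ and density at least $(1-t)^4$. The $\ell$-th power of its speed is thus at most $C(1-t)^{4-\ell}\le C$. So a write move obeys the same bound.

Together these estimates give $\int\mu|v|^\ell\le Cg^{1-\ell}$. The case $\ell=2$ is the first claim.

The set $\{\mu<\frac12\}$ has measure at most $2\|\mu-1\|_1\le2\|\rho-1\|_1\le Cg$. Applying Cauchy–Schwarz on that set gives the second claim:

$$\int\sqrt\mu\,v^2\le\sqrt2\int\mu v^2+(Cg)^{1/2}\Big(\int\mu v^4\Big)^{1/2}\le C/g .$$

For a gap move, both densities are also symmetric about the integers. So is $T$, once we let it fix the integers. It therefore preserves bits and commutes with unit shifts.

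Finally, let $g'\ge g-L^{-1/2}$ be the source gap. If $g'\ge C_0\sigma$ for a large constant $C_0$, then $\mu\le\frac14$ on $\{\|y\|\le g'/2\}$. In that case

$$1-\int\sqrt\mu=\tfrac12\int(1-\sqrt\mu)^2\ge g'/8 .$$

So $\int\sqrt\mu\le e^{-(g'-C_0\sigma)/8}$ in all cases. The last claim follows from $k\sigma\le1$ and $kL^{-1/2}\le1$. ∎

### C.2 The five stages

The state is $x=(\zeta,y)$. The coordinate $\zeta$ lies in $\mathbb R/\Lambda\mathbb Z$ with $\Lambda=1/(2\eta)\ge16$, and $y=(y_A,y_B)\in\mathbb S^{2k}\times\mathbb S^k$. The bits of $y_A$ form the *seed* $z(x)$, and the bits of $y_B$ form the *word* $u(x)$.

Fix a table $f:\{0,1\}^{2k}\to\{0,1\}^k$. At each step, each coordinate of $y$ makes the move listed below. "Free" means $\rho=\rho^+=1$ and $T=\mathrm{id}$.

| Stage | Steps | Coordinates in $A$ | Coordinate $i$ in $B$ |
|---|---|---|---|
| 1. Protect the seed | $L$ | $a_0\to a_{\bar g}$ | free |
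| 2. Write the word | $L$ | hold | $b_0^e\to b_1^e$, with $e=f(z(x))_i$ |
| 3. Release the seed | $L$ | $a_{\bar g}\to a_0$ | hold |
| 4. Erase the seed | $1/\Delta$ | free | hold |
| 5. Release the word | $L$ | free | $a_{\bar g}\to a_0$ |

Thus $N=(4+1/\tau)L$, and the total time is at most 5.

Let $(\rho_{j,i},\rho_{j,i}^+)$ be the move of coordinate $i$ at step $j$. Let $T_j$ apply all the corresponding maps, and put $v_j=(T_j-\mathrm{id})/\Delta$. Define

$$\mu_j(y)=\prod_i(G\rho_{j,i})(y_i),\qquad\mu_N=1,\qquad\varphi_j=G^j\big(\tfrac12\,1\{|\zeta|\le\tfrac12\}\big).$$

Each $\mu_j$ is a probability density; in stage 2, integrate over $y_B$ first. We have $\varphi_j\le\frac12$ and $\int\varphi_j=\eta$. Gaussian tails give $\int\sqrt{\varphi_j}\le C\eta$. Set

$$m_j=1-\varphi_j+\varphi_j\mu_j,\qquad\pi_j=\varphi_j\mu_j/m_j. \tag{5}$$

We first study a chain with randomised drift. Its kernel $K_j$ applies $T_j$ with probability $\pi_j(x)$, an *active* step, and otherwise leaves $x$ in place, an *idle* step. It then adds $\mathcal N(0,\Delta I)$ noise. Its score errors are defined with $\pi_j|v_j|^2$ in place of $|s_j|^2$. Section C.6 removes the randomisation.

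The map $T_j$ sends $\mu_j$ to $\prod_i\rho^+_{j,i}$. In stage 2 this uses the fact that holding preserves the seed. Hence

$$K_jm_j=1-\varphi_{j+1}+\varphi_{j+1}\,G\Big(\prod_i\rho^+_{j,i}\Big). \tag{6}$$

Outside stage 2, the right side is exactly $m_{j+1}$. Also $m_0=m_N=1$.

In stage 2, replacing $G(\prod_i\rho^+_{j,i})$ by $\prod_iG\rho^+_{j,i}$ amounts to reading the seed after the noise instead of before it. The two readings differ with probability at most $4ke^{-\bar g^2/(2\Delta)}$. So the $L^1$ error accumulated over stage 2 is at most

$$e_*=8kL\,e^{-1/(128\Delta)}.$$

Up to this error, the chain has density $m_j$ at times $j<2L$, and at time $2L$ it has density

$$m^f=1-\varphi_{2L}+\Phi_{f(z(x))},\qquad\Phi_u=\varphi_{2L}\prod_{i\in A}(Ga_{\bar g})(y_i)\prod_{i\in B}(Gb_1^{u_i})(y_i).$$

Since $(b_1^0+b_1^1)/2=a_{\bar g}$, we have $2^{-k}\sum_u\Phi_u=\varphi_{2L}\mu_{2L}$.

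The kernels $K_j$ with $j\ge2L$ do not depend on $f$, and they commute with integer shifts of $y$. Write $K=K_{N-1}\cdots K_{2L}$, and let $\tilde p^f$ be the output density of the randomised chain. The last step has transition density at most $\Lambda(C/\sigma)^{3k+1}$. Using $k\le\Delta^{-1/2}$ and $\Lambda\le2^k$, we obtain

$$\|\tilde p^f-Km^f\|_\infty\le e_*\Lambda(C/\sigma)^{3k+1}\le2^{-k}. \tag{7}$$

### C.3 Score errors

> **Lemma C.2.** For every table, the randomised chain has $\mathcal E_{\rm model}\le C\eta k$ and $\mathcal E_{\rm data}\le C\eta$.

*Proof.* Consider $\mathcal E_{\rm model}$ first. The error $e_*$ contributes at most $3kNe_*/\Delta\le\eta$.

For $j\ge2L$, the cost $\pi_j|v_j|^2$ is invariant under integer shifts of $y_B$, and the kernels commute with these shifts. The average of $m^f$ over the shifts is $m_{2L}$. We may therefore compute the cost of every step under $m_j$. By Lemma C.1 and (4),

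$$\mathcal E_{\rm model}\le\eta+\eta\sum_j\Delta\int\mu_j|v_j|^2\le C\eta k .$$

For $\mathcal E_{\rm data}$, use $\pi_j\le\min\{1,2\varphi_j\mu_j\}\le\sqrt{2\varphi_j\mu_j}$. Let $g$ be the smallest scale of a move at step $j$. At every step, at least $k$ coordinates make the same gap move, of scale at least $g$.

Expand $|v_j|^2$ over coordinates and integrate over $y_B$ first. In each term, the selected coordinate contributes at most $C/g$. The other coordinates contribute factors $\int\sqrt{G\rho}\le1$, whose product is at most $Ce^{-ckg}$ by Lemma C.1. Thus

$$\int\pi_j|v_j|^2\le C\eta\,k\,g^{-1}e^{-ckg}.$$

By (4), stages 1, 3 and 5 contribute at most $C\eta\int_0^\infty ke^{-ckg}\,\mathrm dg\le C\eta$. Stages 2 and 4 contribute at most $C\eta ke^{-ck}\le C\eta$. ∎

### C.4 The output density

Write a word as $u=(w,e)$, with *key* $w\in\{0,1\}^{k-1}$ and last bit $e$. Draw independent variables $\theta_w$, equal to $0$ with probability $\frac12$ and to each of $\pm\frac12$ with probability $\frac14$. Given $\theta$, draw the entries of $f$ independently from

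$$r_\theta(w,e)=2^{-k}\big(1+(-1)^e\theta_w\big).$$

Let $\Psi_u=2^{-k}K\Phi_u$. Then $\Psi_u\ge0$, $\int\Psi_u=2^{-k}\eta$, and $K(1-\varphi_{2L})+\sum_u\Psi_u=Km_{2L}=1$. Consequently

$$p^\theta:=K(1-\varphi_{2L})+\sum_ur_\theta(u)K\Phi_u=1+\sum_w\theta_w(\Psi_{w,0}-\Psi_{w,1}) \tag{8}$$

takes values in $[\frac12,\frac32]$.

> **Lemma C.3.** Let $\delta=2^{-k/4}$. For every $\theta$, with probability at least $1-2^{-k}$ over $f$, we have $|Km^f-p^\theta|\le\delta p^\theta$ everywhere.

*Proof.* Let $H$ be the time-one heat kernel on $\mathbb S^{2k}$. Its one-dimensional factor is $1+2\sum_{m\ge1}e^{-\pi^2m^2/2}\cos(\pi my)$. This factor lies in $[0.985,1.015]$, and its logarithm is 1-Lipschitz. We claim that, with the stated probability,

$$\Big|\frac{\sum_{z:f(z)=u}H(y-z)}{r_\theta(u)\sum_zH(y-z)}-1\Big|\le\delta\qquad\text{for all }u\text{ and }y\in\mathbb S^{2k}. \tag{9}$$

For fixed $(u,y)$, the numerator is a sum of independent terms in $[0,1.015^{2k}]$. Its mean is the denominator, which is at least $2^{k-1}\,0.985^{2k}$. By Chernoff's bound, the relative error exceeds $\delta/3$ with probability at most

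$$2\exp(-c\,\delta^2\,1.8^k)\le2\exp(-c\,1.2^k).$$

Take a union bound over $u$ and over an $\ell^1$-net of mesh $\delta/10$, which has $e^{O(k^2)}$ points. Moving to the nearest net point changes the ratio by a factor of at most $e^{\delta/5}$. This proves (9).

Now let $\Phi_u^0=\Phi_u1\{z(x)=0\}$. Then $\Phi_u$ is the sum of the shifts of $\Phi_u^0$ by all seeds $z$. The corresponding part of $m^f$ is the sum over the seeds with $f(z)=u$.

Stage 3 commutes with these shifts. In stage 4, neither $\pi_j$ nor $v_j$ depends on $y_A$. That stage is therefore convolution with $H$ in $y_A$, tensored with a kernel on $(\zeta,y_B)$.

After stage 4, the two sums are convolutions in $y_A$ of one non-negative function with $\sum_zH(\cdot-z)$ and with $\sum_{z:f(z)=u}H(\cdot-z)$, respectively. So (9) carries over to them, and stage 5 preserves the inequality by positivity. Summing over $u$ proves the lemma. ∎

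### C.5 The word survives

A trajectory that carries a word can take idle steps, during which its bits are unprotected. We now show that this rarely matters. Let $w(x)$ be the key of $u(x)$, and put

$$\alpha(x)=\Psi_{w(x),0}(x)-\Psi_{w(x),1}(x).$$

> **Lemma C.4.** If $\tau$ is a sufficiently small absolute constant, then $\int\alpha^2\ge\eta/128$.

*Proof.* In this proof, constants do not depend on $\tau$. Let $D=\{|\zeta|\le8\}$, which has measure $32\eta$.

Draw a uniform word $U$ and start the chain at time $2L$ from $\Phi_U$. This defines a measure $\mathsf M$ on labelled paths, of total mass $\eta$. By (6), its marginal at time $j$ is at most $m_j$. Hence the mass taking an active step has density at most $\varphi_j\mu_j$, and the mass taking an idle step has density at most 1.

Let $\gamma_j$ be the gap for which the $B$-factors of $\mu_j$ equal $Ga_{\gamma_j}$. It equals $\bar g$ in stages 3 and 4, and runs through $g_L,\dots,g_1$ in stage 5. Set $\gamma_N=0$. Since $g_i^2/\Delta\ge i/64$, and stages 3 and 4 have at most $2/\Delta$ steps,

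$$\sum_{j=2L}^Ne^{-\gamma_j^2/(32\Delta)}\le C. \tag{10}$$

Fix a smooth non-increasing function $h$, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. For $2L\le j<N$, put

$$h_j(y)=h(\|y\|/\gamma_j),\qquad V_j(x)=\sum_{i\in B}h_j(y_i).$$

Call a path *alive at $j$* if $X_t\in D$ and $V_t(X_t)<1$ for all $2L\le t\le j$. Such a path has $\|y_i\|>\gamma_j/4$ at time $j$ for every $i\in B$.

A path ends in $D$ with word $U$ unless one of the following three events occurs.

**(i) The path leaves $D$.** The coordinate $\zeta$ is a Brownian motion, started in $[-\frac12,\frac12]$ and run for time at most 5. This event has mass at most $2e^{-7.5^2/10}\eta\le\eta/100$.

**(ii) The initial word differs from $U$, or the word changes in a step from an alive state.** In an active step, $T_j$ preserves the word. It sends each $B$-marginal of $\mu_j$ to the bounded density $a_{\gamma_{j+1}}$. The noise then changes the word on mass at most

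$$C\eta k\int_{\gamma_{j+1}}^\infty\mathbb P(|\sigma\xi|\ge t)\,\mathrm dt\le C\eta k\sigma\,e^{-\gamma_{j+1}^2/(2\Delta)}.$$

The same bound, with gap $\bar g$, covers the initial word. Idle mass has density at most 1 on $D$ and margin $\gamma_j/4$, so it contributes at most $C\eta k\sigma e^{-\gamma_j^2/(32\Delta)}$. By (10), the total is at most $C\eta k\sigma\le C\eta\sqrt\tau$.

**(iii) The path first ceases to be alive at a time $j<N$ with $V_j\ge1$.** Stop $V_j(X_j)$ when the path ceases to be alive. Markov's inequality bounds the mass of this event by

$$\mathsf M[V_{2L}(X_{2L})]+\sum_{j=2L}^{N-2}\mathsf M\big[1\{\text{alive at }j\}\,\big(V_{j+1}(X_{j+1})-V_j(X_j)\big)\big].$$

The active part of the $j$-th term is at most

$$\int\varphi_{j+1}\mu_{j+1}V_{j+1}\le C\eta k\sigma\,e^{-\gamma_{j+1}^2/(8\Delta)},$$

because the noise must cross half of the gap. The initial term obeys the same bound with gap $\bar g$. By (10), these terms sum to at most $C\eta\sqrt\tau$.

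For the idle part, note that $V_{j+1}\le V_j$. The expected increment is thus at most $\sum_{i\in B}|Gh_j-h_j|(y_i)$, and

$$\|Gh_j-h_j\|_1\le\tfrac\Delta2\|h_j''\|_1\le C\Delta/\gamma_j .$$

In each summand, being alive confines $\zeta$ to a set of measure $32\eta$. It also confines each of the other $k-1$ coordinates of $B$ to a set of measure $1-\gamma_j/2$. The idle part is therefore at most

$$C\eta\,\Delta\,k\,\gamma_j^{-1}e^{-k\gamma_j/4}.$$

By (4), this sums to at most $C\eta\tau$ over stage 5. It sums to at most $C\eta ke^{-k/32}$ over stages 3 and 4.

For small $\tau$ and large $k$, the three events have total mass at most $\eta/4$. Hence $\int_D\Psi_{u(x)}(x)\,\mathrm dx\ge3\eta/4$. Since $\sum_u\int\Psi_u=\eta$, the other term of $\alpha$ has integral at most $\eta/4$. So $\int_D|\alpha|\ge\eta/2$, and Cauchy–Schwarz gives

$$\int\alpha^2\ge\frac{(\eta/2)^2}{32\eta}=\frac\eta{128}.\qquad∎$$

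### C.6 A deterministic network

For a large integer $M$, define

$$s_j^f(x)=(0,v_j(y))\,1\{\mathrm{frac}(M\zeta/\Lambda)<\pi_j(x)\}. \tag{11}$$

As $M\to\infty$, the indicator converges weak-$*$ in $L^\infty$ to $\pi_j$. For constant $\pi_j$ this is the usual averaging of a rapidly oscillating periodic function. The general case follows by approximating $\pi_j$ from above and below by simple functions.

It follows by induction on $j$ that the marginal densities converge uniformly to those of the randomised chain. Indeed, weak-$*$ convergence gives pointwise convergence after one step, and convolution with $G$ gives equicontinuity. Both score errors converge as well.

There are finitely many tables, so one $M$ serves for all of them. We choose it so that Lemma C.2 holds for (11) with larger constants, and so that the output density $p^f$ satisfies $\|p^f-\tilde p^f\|_\infty\le2^{-k}$.

Call $(\theta,f)$ *good* if the conclusion of Lemma C.3 holds. By (7), good pairs satisfy

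$$\|p^f-p^\theta\|_\infty\le2\delta. \tag{12}$$

The hard family consists of the models (11) whose table belongs to some good pair. By construction, **the value $s_j^f(x)$ depends on $f$ only through the single entry $f(z(x))$.**

## D Proofs

### D.1 Proof of Proposition 2.2

Let $\psi(t)=\min\{t^2,|t|\}$. Fix $x$ and one model. Put $Y=\widehat p(x)/p(x)-1$, and let $\bar Y$ be the average of $n$ copies of $Y$. Then $\mathbb EY=0$. We claim that

$$\mathbb E\,\psi(\bar Y)\le\min\Big\{4\kappa_F(x),\ \frac{8\kappa_P(x)}{\log(1+n)}\Big\}. \tag{13}$$

For the first bound, use $\psi(t)\le4(t-\log(1+t))$ for $t>-1$. The right side is convex, and its mean at $Y$ is $4\kappa_F(x)$. Jensen's inequality gives the bound.

For the second, write $Y=Y'+Y''$ with $Y'=Y1\{|Y|\le n\}$. Centre both parts and use $\psi(a+b)\le4a^2+2|b|$. This gives

$$\mathbb E\,\psi(\bar Y)\le\frac4n\,\mathbb E(Y')^2+4\,\mathbb E|Y''|\le\frac{4\,\mathbb E\big[|Y|\log(1+|Y|)\big]}{\log(1+n)}.$$

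The last step uses $t/n\le\log(1+t)/\log(1+n)$ on $[0,n]$. Finally, for $t>-1$,

$$|t|\log(1+|t|)\le2\big((1+t)\log(1+t)-t\big),$$

and the right side has mean $2\kappa_P(x)$ at $Y$. This proves (13).

Twice the acceptance probability is $A=\min\{2,\ \omega\prod_i(1+\bar Y_i)^{\beta_i}\}$. Since $\omega\le1$, the clipping is inactive when $\bar Y$ lies in a neighbourhood of zero that depends only on the exponents. Use Taylor's theorem inside this neighbourhood and $0\le A\le2$ outside it. We get

$$\Big|A-\omega-\omega\sum_i\beta_i\bar Y_i\Big|\le C\sum_i\psi(\bar Y_i).$$

The linear term has mean zero. So $\bar A(x)=\mathbb E[A\mid x]$ satisfies $\int\nu|\bar A-\omega|\le C\mathcal K$.

The output density is proportional to $\nu\bar A$, so its total variation distance from $q$ is at most $C\mathcal K/Z$. Each trial succeeds with probability at least $(Z-C\mathcal K)/2\ge Z/4$. ∎

### D.2 Proof of Theorem 3.1

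Part 1 follows from Lemma C.2, (8) and (12).

For part 2, let $E_\theta=\{x:\theta_{w(x)}\ne0\}$ and $q^\theta=(p^\theta)^\beta/Z(\theta)$. We compare the probability of $E_\theta$ under the target and under the algorithm.

**The target is correlated with $E_\theta$.** Let $\chi(t)=1$ for $t\ne0$ and $\chi(0)=-1$. Then

$$2q^\theta(E_\theta)-1=\int\chi(\theta_{w(x)})\,\frac{p^\theta(x)^\beta}{Z(\theta)}\,\mathrm dx .$$

Fix $x$, let $w=w(x)$, and condition on all coordinates of $\theta$ except $\theta_w$. By (8), we can write $p^\theta(x)=p_*+\theta_w\alpha(x)$. Since $\int\Psi_u\le2^{-k}$, we also have $Z(\theta)=Z_*+O_\beta(2^{-k})$. Here $p_*$ and $Z_*$ are the values at $\theta_w=0$, and $Z_*$ is bounded above and below in terms of $\beta$.

The average of the integrand over $\theta_w$ is

$$\frac{(p_*+\alpha/2)^\beta+(p_*-\alpha/2)^\beta-2p_*^\beta}{4Z_*}+O_\beta(2^{-k})=\frac{\beta(\beta-1)\,t^{\beta-2}}{16Z_*}\,\alpha(x)^2+O_\beta(2^{-k})$$

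for some $t\in[\frac12,\frac32]$. The main term always has the sign of $\beta(\beta-1)$. Lemma C.4 and $\eta\ge2^{-k/8}$ now give

$$\big|\mathbb E\,q^\theta(E_\theta)-\tfrac12\big|\ge c'_\beta\,\eta. \tag{14}$$

**The algorithm is not.** Stop the algorithm if it attempts more than $Q=\lfloor2^{3k/8}\rfloor$ evaluations, and let it output a fixed point in that case. On a member of the family, Markov's inequality shows that this changes its output law by at most $\delta$.

Run the stopped algorithm on a random pair $(\theta,f)$. Given $\theta$, the new table entries that it reads are independent draws from $r_\theta$. Its output $X$ is thus a function of its own randomness and of $Q$ such draws.

Condition on all the magnitudes $|\theta_w|$, which determine $E_\theta$. The $Q$ keys are independent and uniform. They are distinct except with probability $Q^22^{-k}\le\delta$. Given distinct keys, the last bits are independent and fair, because the signs of the $\theta_w$ are independent and symmetric.

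So, whatever the magnitudes, the draws are within total variation $\delta$ of independent uniform words. With uniform words, $X$ is independent of the magnitudes and lies in $E_\theta$ with probability $\frac12$. Hence

$$\big|\mathbb P(X\in E_\theta)-\tfrac12\big|\le\delta. \tag{15}$$

Bad pairs have probability at most $2^{-k}$. For good pairs, (12) shows that the true target is within $C_\beta\delta$ of $q^\theta$. Comparing (14) with (15), some member of the family has error at least $c'_\beta\eta-C'_\beta\delta$. Since $\delta\le2^{-k/8}\eta$, this is at least $c'_\beta\eta/2$ for large $k$. ∎

### D.3 Proof of Theorem 2.3

**Upper bound.** Apply Proposition 2.2 with $\nu$ uniform and $\omega=p^\beta/\max\{4^{-\beta},2^\beta\}$. Then $Z\ge8^{-|\beta|}$. Use $n'=\lfloor8^{-|\beta|}n/4\rfloor$ passes per trial.

If $n'\ge1$, then $\log(1+n')\ge c_\beta\log n$. By (2) and $p\ge\frac14$,

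$$\mathcal K\le C_\beta\min\{\varepsilon_{\rm d}^2,\ \varepsilon_{\rm m}^2/\log n\}.$$

When this bound is small enough in terms of $\beta$, the proposition gives the claim. In the remaining cases, including $n'=0$, the minimum is bounded below in terms of $\beta$. The claim then follows from $\mathcal R_\beta\le1$.

**Lower bound.** Apply Theorem 3.1 with

$$k=\lceil A_\beta\log n\rceil,\qquad L=k^2,\qquad\eta=c\min\{\varepsilon_{\rm d}^2,\ \varepsilon_{\rm m}^2/k\}.$$

For a small absolute constant $c$, we have $\eta\le1/32$ and the family lies in $\mathcal M(\varepsilon_{\rm d},\varepsilon_{\rm m})$. For large $A_\beta$ and all admissible $n$, we have $k\ge k_\beta$, $\eta\ge c/(n^2k)\ge2^{-k/8}$ and $nN\le2^{k/8}$. The error is therefore at least $c_\beta\eta$, which has the claimed order. ∎

### D.4 Proof of Corollary 3.2

**(a)** Normalise so that $\mathbb EW=1$. Run the procedure $I$ times, and return one output with probability proportional to its weight. If all weights vanish, choose arbitrarily. Let $\bar W$ be the average weight.

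The conditional probability of returning a point in $A$ differs from $I^{-1}\sum_iW_i1_A(X_i)$ by at most $|1-\bar W|$. So the total variation error is at most $\mathbb E|1-\bar W|\le\sqrt{V/I}$. Take $I=\lceil C_\beta V\rceil$ with $C_\beta$ large. Theorem 3.1 then forces $IQ>2^{k/8}$, and $V\ge1$ gives the claim.

**(b)** Take the product of $I$ independent hard models with $\eta=1/32$. Then $d=I(3k+1)$, $\mathcal E_{\rm data}\le CI$ and $4^{-I}\le p\le2^I$. One evaluation reads at most one entry from each table.

Consider the $I$ indicators of the events $E_\theta$, one in each factor. Under the product of the targets $q^\theta$, averaged over $\theta$, they are independent with a common bias of size at least $c'_\beta/32$, by (14). Under the stopped algorithm, the proof of (15) shows that they are within $I\delta$ of independent fair bits.

Threshold their sum halfway between the two means. By Hoeffding's inequality, an algorithm using $2^{k/8}$ expected evaluations has worst-case error at least

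$$1-2e^{-c_\beta I}-C_\beta I\delta .$$

Choose $I$ large in terms of $(\beta,\vartheta)$, and then take any sufficiently large $k$.

**(c)** Outside the three listed cases, one of $\beta_1$, $\beta_2$ and $\beta_1+\beta_2$ lies outside $\{0,1\}$. If it is $\beta_i$, take $p_i$ hard and the other model perfect. Otherwise take both models equal to the same hard model. ∎

### D.5 Proof of Proposition 3.3

Fix a member of the family. Constants in this proof may depend on it. The noising path from $x$ is $X_N=x$, $X_j=\lambda_SX_{j+1}+\sqrt\Delta\,\xi_j$. By (1) and reversibility,

$$\frac{p^S(x)}{\mathcal N_S(x)}=\mathbb E\,e^{\Xi},\qquad\Xi=\sum_j\Big[s_j(X_j)\cdot(X_{j+1}-\lambda_SX_j)-\tfrac\Delta2|s_j(X_j)|^2\Big].$$

With $\lambda_S$ replaced by 1, the same expectation is the periodic extension of the flat density $p$.

We have $X_{j+1}-\lambda_SX_j=\Delta X_{j+1}/S^2-\lambda_S\sqrt\Delta\,\xi_j$, and $s$ is bounded. So for large $S$,

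$$|\Xi|\le C\Big(1+|x|/S^2+\sum_j|\xi_j|\Big),\qquad\Big|\log\frac{p^S(x)}{\mathcal N_S(x)}\Big|\le C(1+|x|/S^2). \tag{16}$$

Fix $R$ and let $|x|\le RS$. Replacing $\lambda_S$ by 1 changes the law of the noising path by $O(S^{-2})$ in KL. It changes $\Xi$ by at most $CS^{-2}\sum_j|X_j|$. By (16), the variables $e^\Xi$ are uniformly integrable. Hence $p^S/\mathcal N_S-p\to0$ uniformly on $\{|x|\le RS\}$.

Also by (16), the masses of $\mathcal N_S$, $p^S$ and $q^S$ outside this ball tend to zero as $R\to\infty$, uniformly in large $S$. Together with (8) and (12), this proves the statement about the ball.

Let $\nu_S\propto\mathcal N_S^{\beta_0+\beta}$. The two facts above give $(p^S/\mathcal N_S)^\beta-p^\beta\to0$ in $L^1(\nu_S)$. The reduction of $\nu_S$ to the torus tends to the uniform law in total variation. So the reduction of $q^S$ tends to $q$.

A sampler for $q^S$ therefore yields a sampler for $q$ with the same evaluations and $o(1)$ additional error. Likewise, the reduction of the chain (3) converges in total variation to the flat chain, both with and without $s$. So both score errors converge. Since the family is finite, all sufficiently large $S$ work for every member. ∎
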